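# ONE-SIDED STRONG APPROXIMATION WITHOUT THE LOGARITHM WHEN THIRD MOMENTS MATCH

Claude

*Autonomous unpublished manuscript*

Let $S$ and $S'$ be random walks whose steps have the same mean and variance. Suppose that each step law has two atoms or an absolutely continuous part, and integrates $|x|^3\log(2+|x|)$. We show that the walks can be coupled so that

$$E\sup_{k\ge0}(S_k-S'_k)<\infty$$

if and only if their third moments agree. Otherwise the least value of $E\max_{k\le n}(S_k-S'_k)$ is of order $\log n$. For such a walk with zero skewness, this gives a Berry–Esseen bound $C/\sqrt n$ that is uniform over all increasing events determined by the path after time $n$. The empirical process can be bounded on either one side by a Brownian bridge, with expected maximal error $C/\sqrt n$, if the bridge is read at time $(1-a)F+a\hat F_n$ with $a=1/3$. This fails for every other $a\in[0,1)$.

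*Key words and phrases.* Brownian bridge, empirical process, Hungarian construction, increasing events, random walk.

## 1. Introduction

Let $\hat F_n$ be the empirical distribution function of $n$ independent observations from a continuous distribution function $F$, and put $Z_n=\sqrt n(\hat F_n-F)$. Throughout, $B$ is a Brownian bridge and $W$ is a standard Brownian motion.

Sharpening a result of Dvoretzky, Kiefer and Wolfowitz (1956), Massart (1990) proved that

$$P(\sup(-Z_n)>\lambda)\le \exp(-2\lambda^2)=P(\sup B>\lambda),\tag{1.1}$$

under a restriction on $\lambda$ which Reeve (2024) removed. Massart compares the probability that the uniform empirical process first reaches $-\lambda$ at time $t$ with the Brownian first passage density at the shifted time $t-\lambda/(3\sqrt n)$. He calls this comparison mysterious. The shifted time is the value, at the moment of passage, of $H_{n,1/3}$, where

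$$H_{n,a}=(1-a)F+a\hat F_n .$$

Inequality (1.1) concerns a single functional. For whole paths, Komlós, Major and Tusnády (1975, 1976) constructed couplings in which $\sqrt n\sup|Z_n-B\circ F|$ is of order $\log n$. They obtained the same order for $\max_{k\le n}|S_k-W(k)|$ when $S$ is a standardized random walk with an exponential moment. Explicit constants and other proofs can be found in Bretagnolle and Massart (1989), Krishnapur (2020) and Ye and Austern (2025). The logarithm is unavoidable unless the steps are normal [Bártfai (1966), Erdős and Rényi (1970)]. For steps with polynomial tails, the error is a power of $n$.

These lower bounds are two-sided, whereas (1.1) is one-sided, and a one-sided comparison of paths is enough to bound every increasing functional. We show that the one-sided problem has a different answer, which is decided by the third moment.

Given laws $\mu$ and $\mu'$ on $\mathbb R$, let $S$ and $S'$ be the random walks started at $0$ with these step laws. Set

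$$d_n(\mu,\mu')=\min E\max_{0\le k\le n}(S_k-S'_k),$$

where the minimum is over all couplings. We use two conditions on a law.

**(A)** It has at least two atoms, or a nonzero absolutely continuous part.

**(L)** It integrates $|x|^3\log(2+|x|)$.

The letters $c$ and $C$ denote positive constants, which may depend on the laws but never on $n$.

**THEOREM 1.** *Let $\mu$ and $\mu'$ satisfy* (A). *Suppose that they have finite third absolute moments, the same mean and the same variance.*

(i) *For all $n\ge2$, $d_n(\mu,\mu')\le C\log n$.*

(ii) *If both laws satisfy* (L) *and their third moments are equal, there is a coupling such that*

$$E\sup_{k\ge0}(S_k-S'_k)<\infty.\tag{1.2}$$

(iii) *If both laws satisfy* (L) *and their third moments differ, then $d_n(\mu,\mu')\ge c\log n$ for all large $n$.*

COMMENT 1. (i) In particular, simple random walk can be kept below a Brownian motion at all integer times, up to an integrable random constant. Since $S_k-S'_k$ is centered, (1.2) also gives $\sup_kE|S_k-S'_k|<\infty$.

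(ii) The expectation matters in (1.2). Add to $W$ a function that vanishes until a late time and then grows logarithmically. This changes the law of $W$ little in total variation, so the Hungarian construction gives one-sided bounds *in probability* whatever the third moment. The next result needs the bound in mean.

A set of sequences is *increasing* if, together with a sequence, it contains all coordinatewise larger ones.

**COROLLARY 1.** *Let $\mu$ have mean $0$ and variance $1$, and satisfy* (A) *and* (L). *If its third moment vanishes, then for every $n\ge1$ and every increasing Borel set $A$,*

$$\big|P\big((S_k)_{k\ge n}\in A\big)-P\big((W(k))_{k\ge n}\in A\big)\big|\le \frac C{\sqrt n},\tag{1.3}$$

*where $C$ depends only on $\mu$. If the third moment does not vanish, consider the supremum of the left-hand side over increasing sets that involve only the times $n\le k\le 2n$. For large $n$ it lies between $c\,n^{-1/2}\log n$ and $C\,n^{-1/2}\log n$.*

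Nagaev (1970) and Sakhanenko (1974) obtained the rate $n^{-1/2}$ for the crossing of Lipschitz boundaries. They need no condition on skewness, but their constant grows with the Lipschitz constant. In (1.3) the boundary may be arbitrary, and the event need not be a boundary crossing at all.

The empirical process is skewed. Corrections for skewness are familiar for linear boundaries [Siegmund (1979)]. Massart's shift turns out to be the correction that works for the whole path. For $0\le a<1$, let

$$e_n^\pm(a)=\inf\ \sqrt n\,E\sup_x\ \pm\big(Z_n(x)-B(H_{n,a}(x))\big),$$

where the infimum is over all couplings of the sample with $B$.

**THEOREM 2.** *For either sign, $\sup_ne_n^\pm(1/3)<\infty$. If $a\in[0,1)$ and $a\ne1/3$, then $e_n^\pm(a)\ge c_a\log n$ for all large $n$, with $c_a>0$.*

COMMENT 2. (i) Thus a single coupling gives, for all functions $g$ at once,

$$\sup_x\big(Z_n(x)-g(H_{n,1/3}(x))\big)\le\sup_s\big(B(s)-g(s)\big)+\xi/\sqrt n,\qquad \xi\ge0,\quad E\xi\le C.$$

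With the usual clock, $a=0$, the logarithm cannot be avoided even on one side.

(ii) We do not compute the constants, and we bound only the mean of $\xi$. Theorem 2 therefore does not contain (1.1). We do not know whether (A) can be dropped from Theorem 1.

## 2. Proof of the main result

We may assume that all step laws are centered. Let $\mathcal M_n$ be the class of functions $\Phi$ of a path $f=(f_0,\dots,f_n)$ such that

$$\Phi(f)-\Phi(g)\le\max_k(f_k-g_k)\quad\text{for all }f,g.$$

These are the nondecreasing functions that satisfy $\Phi(f+t)=\Phi(f)+t$ for constant $t$. The class is stable under averaging. We have

$$d_n(\mu,\mu')=\sup_{\Phi\in\mathcal M_n}\big(E\Phi(S)-E\Phi(S')\big).\tag{2.1}$$

Indeed, by Kantorovich duality [Villani (2009), Theorem 5.10], $d_n$ is the supremum of $E\varphi(S)-E\psi(S')$ over pairs with $\varphi(f)-\psi(g)\le\max_k(f_k-g_k)$. For such a pair, the function $\Phi(f)=\inf_g\{\psi(g)+\max_k(f_k-g_k)\}$ belongs to $\mathcal M_n$ and lies between $\varphi$ and $\psi$.

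Write $\mu\approx\mu'$ if $|E\Phi(S)-E\Phi(S')|$ is bounded uniformly in $n$ and $\Phi\in\mathcal M_n$. This is an equivalence relation.

The idea is to change the step law gradually, as in Lindeberg's method, and to let the neighbors of a step smooth the change. Monotonicity will show that the blocks of length $\ell$ have total influence $O(\ell^{3/2})$. Smoothing by $\ell$ steps gains a factor $\ell^{-3/2}$ if two moments match, and more if three do, as with the ideal metrics of Zolotarev (1976). Each dyadic scale thus costs a constant in the first case, and the costs are summable in the second.

Let $\mathbb G$ be $\mathbb Z$ or $\mathbb R$. A centered law on $\mathbb G$ with finite third absolute moment is *regular* if it is the law of $Y+\theta\zeta$, where $\theta\in\{0,1\}$, $P(\theta=1)=p>0$, $\zeta$ is independent of $(Y,\theta)$, and

- if $\mathbb G=\mathbb R$, $\zeta$ is centered normal with positive variance;
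- if $\mathbb G=\mathbb Z$, $\zeta$ is uniform on $\{0,1\}$, and $Y=0$ when $\theta=1$.

Steps with $\theta=1$ are called *marked*. On $\mathbb Z$, such a representation exists as soon as $0$ and $1$ are atoms. If $\mu_0$ and $\mu_1$ are regular on $\mathbb G$, their mixtures $\mu_s=(1-s)\mu_0+s\mu_1$ are regular with a common $p$ and a common law of $\zeta$. The constants in Lemmas 1 and 2 are uniform over such a family.

The central estimate is the following.

**PROPOSITION 1.** *Let $\mu_0$ and $\mu_1$ be regular on the same group $\mathbb G$, with the same variance. Then $d_n(\mu_0,\mu_1)\le C\log n$ for $n\ge2$. If they also satisfy* (L) *and have the same third moment, then $\mu_0\approx\mu_1$.*

Its proof needs two lemmas. Fix $\Phi\in\mathcal M_n$ and regard it as a function of paths indexed by $\mathbb Z$. Let $(X_i)_{i\in\mathbb Z}$ be independent with a regular law $\mu$, and let $f$ be a path with $f_i-f_{i-1}=X_i$.

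A *block* is a set $J=\{j+1,\dots,j+\ell\}$ of indices of steps. Its *interior* consists of the times $j<k<j+\ell$. For $y\in\mathbb G$ with $|y|\le M$, let $f^+$ and $f^-$ be the paths that have the steps $X_i$ outside $J$, equal $0$ at time $j$, equal $y$ at time $j+\ell$, and equal $M$ and $-M$ respectively on the interior. Put

$$\Delta_J(M)=\sup_{y\in\mathbb G,\ |y|\le M}E\big[\Phi(f^+)-\Phi(f^-)\big].$$

This is nondecreasing in $M$. It will be used as follows. Suppose that two paths $g,g'$ agree off the interior of $J$, have the steps $X_i$ outside $J$, and have a total increment over $J$ lying in $\mathbb G$. Suppose that their steps in $J$ are fixed and have partial sums bounded by $M$ in absolute value. Then monotonicity gives

$$E|\Phi(g)-\Phi(g')|\le\Delta_J(M).\tag{2.2}$$

When the steps in $J$ are random and independent of the others, we apply (2.2) conditionally on them.

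**LEMMA 1** (Total influence of the blocks of a given length). *If $M\ge\sqrt\ell$, then*

$$\sum_{|J|=\ell}\Delta_J(M)\le CM^3,$$

*where $C$ does not depend on $n$, $\Phi$, $\ell$ or $M$.*

PROOF. After a convolution we may assume that $\Phi$ is smooth. Let $M_0\ge1$ be a constant to be chosen. Let $K$ be the supremum of $M^{-3}\sum_{|J|=\ell}\Delta_J(M)$ over $\ell\ge1$ and $M\ge M_0\vee\sqrt\ell$. At most $n+\ell$ terms of the sum are nonzero, and each is at most $2M$, so $K$ is finite. It suffices to show that $K\le C+K/2$.

Fix such $\ell$ and $M$, a block $J$ of length $\ell$, and $y$. Let $J^-$ and $J^+$ be the blocks of length $L=\lceil M^2\rceil$ adjacent to $J$ on the left and on the right. Their union $J'$ with $J$ has length at most $5M^2$.

Let $N^\pm$ be the number of marked steps in $J^\pm$, and let $\Sigma^\pm$ be the sum of $\zeta_i-E\zeta$ over those steps. For a constant $A$, consider the event

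$$\mathcal E=\{N^\pm\ge pL/2\ \text{ and }\ |\Sigma^\pm|\le AM\ \text{ for both signs}\}.$$

(a) *Outside $\mathcal E$.* Let $R$ be the largest absolute partial sum in $J^-$ plus the largest one in $J^+$. By (2.2) for the block $J'$,

$$E[\Phi(f^+)-\Phi(f^-);\mathcal E^c]\le E[\Delta_{J'}(3(M+R));\mathcal E^c].$$

Summed over all translates of $J$, the right-hand side is at most $27K\,E[(M+R)^3;\mathcal E^c]$.

The variables $(R/M)^3$ are uniformly integrable. To see this, truncate the steps and apply the inequalities of Doob and Rosenthal, with exponent $4$ to the centered bounded part and exponent $3$ to the remainder. By Chebyshev's inequality, $P(\mathcal E^c)$ is arbitrarily small when $A$ and $M_0$ are large. We can therefore fix $A$ so that this contribution is at most $KM^3/2$ for all large $M_0$.

(b) *On $\mathcal E$.* The steps $X_i$, $i\in J$, have not been used yet. By Kolmogorov's inequality there is an integer $T$, with $2M\le T\le CM$, such that with probability at least $1/2$ their partial sums are all at most $T/2$ in absolute value. Call this event $\mathcal E'$. On it, $y'=y-\sum_JX_i$ satisfies $|y'|\le T$.

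For $t\in\mathbb G$ with $|t|\le T$, we alter the marked steps of $f$ so that the sum over $J^-$ changes by $t$ and the sum over $J^+$ changes by $y'-t$. Within each of these blocks, all the alterations will have the same sign. Call the new path $g^t$. Normalize it to agree with $f^\pm$ to the left of $J'$; it then also agrees with them to the right. On $\mathcal E\cap\mathcal E'$ we have $g^{-T}\le f^-\le f^+\le g^T$. Since $\mathcal E'$ is independent of $(\mathcal E,f^+,f^-)$,

$$E[\Phi(f^+)-\Phi(f^-);\mathcal E]\le2E[\Phi(g^T)-\Phi(g^{-T});\mathcal E\cap\mathcal E'].\tag{2.3}$$

It remains to specify the alterations, and to show that the right-hand side of (2.3), summed over translates, is at most $CM^3$.

*The case $\mathbb G=\mathbb R$.* Spread each change equally over the marked steps of its block. Shifting the sum of $N$ normal variables by $u$ in this way has likelihood ratio

$$\exp\{(u\Sigma-u^2/2)/(N\operatorname{Var}\zeta)\},$$

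where $\Sigma$ is the shifted sum. Here $|u|$ and $|\Sigma|$ are at most $CM$, and $N\ge pM^2/2$. So the law of the steps of $g^t$, restricted to $\mathcal E\cap\mathcal E'$, is at most $C$ times the law of the steps of $f$.

The derivative $dg^t/dt$ takes values in $[0,1]$ and vanishes off the interior of $J'$. Hence

$$E\Big[\frac d{dt}\Phi(g^t);\mathcal E\cap\mathcal E'\Big]\le C\,E\sum_{k\in J'}\frac{\partial\Phi}{\partial f_k}(f).$$

The partial derivatives of $\Phi$ are nonnegative and add up to $1$. The sum of the right-hand side over translates is therefore at most $C|J'|$. Integration in $t$ gives $CM^3$.

*The case $\mathbb G=\mathbb Z$.* In each of $J^\pm$, list the marked steps in random order, with those equal to $1$ first. The list is uniformly distributed and independent of the number of ones. Define $g^t$ by lengthening or shortening the initial run of ones by the required amount.

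If $M_0$ is large, all the numbers of ones that occur lie between $N^\pm/4$ and $3N^\pm/4$, and within $CM$ of $N^\pm/2$. The corresponding binomial coefficients have bounded ratios. So the restricted law of the steps of $g^t$ is again at most $C$ times that of the steps of $f$.

Moreover, $g^{t+1}=g^t+1_{[i,j)}$. Given the marks and $g^t$, the index $i$ is uniform among the marked zeros of $J^-$, and $j$ is independently uniform among the marked ones of $J^+$. Each of these sets has at least $pL/8$ elements. Thus

$$E[\Phi(g^{t+1})-\Phi(g^t);\mathcal E\cap\mathcal E']\le\frac C{L^2}\sum_{i\in J^-,\,j\in J^+}E\big[\Phi(f+1_{[i,j)})-\Phi(f);X_i=0,X_j=1\big].\tag{2.4}$$

Only finitely many translates of $J$ matter. Normalize $f$ to vanish at a time to the left of all the corresponding blocks $J'$, and set

$$c_i=\operatorname{Cov}(\Phi(f),1_{\{X_i\ge1\}}).$$

Since $\Phi(f)$ is nondecreasing and $1$-Lipschitz in $X_i$, we have $0\le c_i\le E|X_1|$. Exchanging $X_i$ and $X_j$ shows that

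$$c_i-c_j=E\big[\Phi(f+(X_j-X_i)1_{[i,j)})-\Phi(f);X_i\le0,X_j\ge1\big].$$

The integrand is nonnegative, so the $(i,j)$ term in (2.4) is at most $c_i-c_j$. Over translates, these differences telescope to at most $(j-i)E|X_1|\le CM^2$. Summation in $t$ gives $CM^3$. □

For a signed measure $\pi$, put $\|\pi\|_\ell=\int(1+|y|/\sqrt\ell)^3\,|\pi|(dy)$. This norm is submultiplicative under convolution.

**LEMMA 2.** *Let $\mu$ be regular on $\mathbb G$, and let $r\in\{3,4\}$. Let $\tau$ be a signed measure on $\mathbb G$, with $\|\tau\|_1<\infty$, which annihilates the polynomials of degree less than $r$. Then, with $z=(1+|x|)/\sqrt\ell$,*

$$\|\tau*\mu^{*(\ell-1)}\|_\ell\le C\int(z^3\wedge z^r)\,|\tau|(dx).$$

PROOF. Since $z^3\wedge z^r\ge\ell^{-2}(1+|x|)^3$, we may assume that $\ell$ is large. Let $N$ be the largest multiple of $8$ not exceeding $p\ell/2$. Let $\gamma_m$ be the law of the centered sum of $m$ copies of $\zeta$. According as at least $N$ steps are marked or not, write

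$$\mu^{*(\ell-1)}=\pi*\gamma_N+\pi'.$$

Rosenthal's inequality gives $\|\pi\|_\ell\le C$. Chernoff's bound and the inequality $|S_{\ell-1}|^3\le\ell^2\sum_{i<\ell}|X_i|^3$ give $\|\pi'\|_\ell\le Ce^{-c\ell}$. So it is enough to estimate $\tau*\gamma_N$.

Let $\partial$ denote differentiation on $\mathbb R$, and convolution with $\delta_0-\delta_1$ on $\mathbb Z$. For $m=N/4$ we have $\|\gamma_m\|_\ell\le C$ and $\|\partial\gamma_m\|_\ell\le C\ell^{-1/2}$. On $\mathbb Z$, the latter follows from

$$\binom mj-\binom m{j-1}=\binom{m+1}j\frac{m+1-2j}{m+1}.$$

Since $\gamma_N=\gamma_m^{*4}$, we get $\|\partial^k\gamma_N\|_\ell\le C\ell^{-k/2}$ for $k\le4$.

Taylor's formula, or Newton's on $\mathbb Z$, gives

$$\delta_x*\gamma_N=\sum_{k<r}P_k(x)\,\partial^k\gamma_N+\pi_x*\partial^r\gamma_N .$$

Here $P_k$ is a polynomial of degree $k$, and $\pi_x$ is a measure on $[-|x|-r,|x|+r]$ of total variation at most $C(1+|x|)^r$. If $z\le1$, the last term has norm at most $Cz^r$. If $z>1$, each of the other terms has norm at most $Cz^3$, and hence so does the last one. Integration against $\tau$ removes the polynomial terms. □

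PROOF OF PROPOSITION 1. Fix $s$, let the steps have law $\mu=\mu_s$, and normalize paths by $f_{-2n}=0$. Let $\ell^*$ be the least power of $2$ with $\ell^*\ge n$.

Consider a block $I$ of length at most $\ell^*$ that meets $\{1,\dots,n\}$. Let $F_I(y)$ be the expectation of $\Phi$ when every step in $I$ is replaced by $y/|I|$. Set

$$G_\ell(y)=\sum_{|I|=\ell}w_IF_I(y),\qquad w_I=\frac{|I\cap\{1,\dots,n\}|}{|I|}.$$

Each $F_I$ is $1$-Lipschitz, so $G_\ell$ is $n$-Lipschitz. With $\tau=\mu_1-\mu_0$, differentiation of the product measure gives

$$\frac d{ds}E\Phi(S)=\int G_1\,d\tau .$$

Let $|I|=\ell<\ell^*$, with $\ell$ a power of $2$. Let $J$ be the union of $I$ with one of its two neighbors of length $\ell$, and let $R$ be the largest absolute partial sum in that neighbor. By (2.2), for $y\in\mathbb G$,

$$\Big|F_I(y)-\int F_J(y+y')\,\mu^{*\ell}(dy')\Big|\le E\,\Delta_J\big(|y|+R+\sqrt{2\ell}\big).$$

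Average over the two neighbors, multiply by $w_I\le1$, and sum over $I$. The weight $w_J$ is the mean of the weights of the two halves of $J$, and $ER^3\le C\ell^{3/2}$. Lemma 1 therefore gives

$$\Big|G_\ell(y)-\int G_{2\ell}(y+y')\,\mu^{*\ell}(dy')\Big|\le C(\sqrt\ell+|y|)^3.\tag{2.5}$$

Put $\tau_\ell=\tau*\mu^{*(\ell-1)}$, so that $\tau_\ell*\mu^{*\ell}=\tau_{2\ell}$. By (2.5),

$$\Big|\int G_\ell\,d\tau_\ell-\int G_{2\ell}\,d\tau_{2\ell}\Big|\le C\ell^{3/2}\|\tau_\ell\|_\ell .$$

For $\ell=\ell^*$ we have $|\int G_\ell\,d\tau_\ell|\le\ell^{3/2}\|\tau_\ell\|_\ell$, because $\tau_\ell$ has total mass $0$ and $G_\ell$ is $\ell$-Lipschitz. Adding these bounds and using Lemma 2, we obtain

$$\Big|\frac d{ds}E\Phi(S)\Big|\le C\int(1+|x|)^3\sum_{\ell=1,2,4,\dots,\ell^*}\Big(1\wedge\frac{1+|x|}{\sqrt\ell}\Big)^{r-3}|\tau|(dx).$$

We may always take $r=3$, and then the sum is at most $C\log n$. If the third moments agree we may take $r=4$, and then the sum is at most $C\log(2+|x|)$. Integrate over $s$ and use (2.1). □

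Proposition 1 compares lattice laws with each other, and laws having a normal component with each other. To pass from one kind to the other, we first show that local noise has bounded cost.

**LEMMA 3.** *Let $S$ have a regular step law, and let $\bar S$ be its linear interpolation on the grid $q^{-1}\mathbb Z\cap[0,n]$. Let $\eta_1,\dots,\eta_n$ be independent random functions on this grid, independent of $S$, with $\eta_k$ vanishing outside $(k-1,k]$. Suppose that the variables $\max|\eta_k|$ have a fixed common law with finite third moment. Then, for every $\Phi\in\mathcal M_{qn}$,*

$$\Big|E\Phi\Big(\bar S+\sum_k\eta_k\Big)-E\Phi(\bar S)\Big|\le C.$$

PROOF. Independently for each $k$, let $\eta_k^s$ be a copy of $\eta_k$ with probability $s$, and $0$ otherwise. The function $\Phi_s(f)=E\Phi(\bar f+\sum\eta_k^s)$ belongs to $\mathcal M_n$, and

$$\frac d{ds}E\Phi_s(S)=\sum_kE[\Phi(g_k+\eta_k)-\Phi(g_k)],\qquad g_k=\bar S+\sum_{j\ne k}\eta^s_j .$$

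Let $m$ be a median of $\max|\eta_k|$, put $M=m+\max|\eta_k|$, and let $\chi_k$ be the indicator of $\{k-1,k\}$. The event $\max|\eta_k^s|\le m$ is independent of $(g_k,\eta_k)$ and has probability at least $1/2$. On it, both $g_k$ and $g_k+\eta_k$ lie between the paths $g_k+\eta_k^s\pm M\bar\chi_k$. So the absolute value of the $k$th term is at most

$$2E[\Phi_s(S+M\chi_k)-\Phi_s(S-M\chi_k)].$$

By (2.2), applied to $\Phi_s$ and $J=\{k-1,k,k+1\}$, this is at most $2E\Delta_J(2+M+\sum_J|X_i|)$. Lemma 1 bounds the sum over $k$. □

**PROPOSITION 2.** *Let $\mu$ be uniform on $\{-\frac12,\frac12\}$. Then $\mu\approx N(0,\frac14)$.*

PROOF. We use band-limited densities, in the spirit of the quantization theorem of Widrow (1956). Start from the density proportional to $(\sin(x/6)/x)^6$. Convolve it with a nondegenerate centered normal law, chosen so that the total variance is $q/4$ for an even integer $q$. The resulting density $\rho$ is even, positive and $O(|x|^{-6})$. Its characteristic function $\hat\rho$ vanishes outside $[-1,1]$.

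By Poisson summation,

$$\sum_k\rho(k)e^{ikt}=\hat\rho(t)\quad\text{for }|t|\le\pi .$$

Hence $\nu(\{k\})=\rho(k)$ defines a symmetric law $\nu$ on $\mathbb Z$ with variance $q/4$. Both $\nu$ and $\rho$ have finite fourth moments. Proposition 1 gives $\mu^{*q}\approx\nu$ on $\mathbb Z$, and $\rho\approx N(0,q/4)$ on $\mathbb R$.

Let $\eta_1,\dots,\eta_n$ be independent with density $\rho$, and independent of a walk $S$ whose steps have characteristic function $\phi$. The characteristic function of $(S_k+\eta_k)_{1\le k\le n}$ is

$$\prod_k\hat\rho(t_k)\,\phi(s_k),\qquad s_k=t_k+\dots+t_n .$$

This product is the same for $\phi=\hat\nu$ and for $\phi=\hat\rho$. That is clear if some $|t_k|>1$, or if all $|s_k|\le1$. Otherwise the last $k$ with $|s_k|>1$ has $|s_k|\le2$, and both products vanish. So the two noisy walks have the same law, and Lemma 3 gives $\nu\approx\rho$. Consequently $\mu^{*q}\approx N(0,q/4)$.

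Finally, we may assume that $q$ divides $n$. Interpolate each of the two original walks linearly between the multiples of $q$. This moves the coin-tossing walk by at most $q$. The normal walk differs from its interpolation by independent bridges, to which Lemma 3 applies. Since $\Phi$ composed with interpolation belongs to $\mathcal M_{n/q}$, the result follows. □

PROOF OF THEOREM 1 [parts (i) and (ii)]. By (A), there are $d>0$ and a nonzero positive measure $\lambda$ such that $\lambda\le\mu$ and $\lambda*\delta_d\le\mu$. Then $(\lambda+\lambda*\delta_d)/2\le\mu$. So $\mu$ is the law of $Y+\theta d\varepsilon$, where $\theta\in\{0,1\}$, $P(\theta=1)>0$, and $\varepsilon$ is uniform on $\{\pm\frac12\}$ and independent of $(Y,\theta)$. This is the Bernoulli part decomposition of McDonald (1979).

Let $\tilde\mu$ be the law obtained by replacing $\varepsilon$ with an $N(0,\frac14)$ variable. Condition on all the pairs $(Y_i,\theta_i)$, and suppose that $N$ of the first $n$ have $\theta_i=1$. Then $\Phi(S)/d$ is a function in $\mathcal M_N$ of the walk formed by the corresponding $\varepsilon_i$. Proposition 2 gives $\mu\approx\tilde\mu$.

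The law $\tilde\mu$ is regular on $\mathbb R$, has the same first three moments as $\mu$, and satisfies (L) if $\mu$ does. Treat $\mu'$ in the same way and apply Proposition 1. This proves (i), and shows that $\sup_nd_n(\mu,\mu')<\infty$ under the assumptions of (ii).

Extend an optimal coupling for each $n$ to the infinite walks. These couplings have fixed marginals, so a subsequence converges weakly. The limit satisfies (1.2), by lower semicontinuity and monotone convergence. □

For the lower bound we construct a monotone function that gains a fixed amount at each dyadic scale. Its gradient plays the part of the Riesz product in Halász (1981).

Fix $v>0$. For $|\kappa|<v$, let $\pi_\kappa$ be the law of $\Pi^+-\Pi^--\kappa$, where $\Pi^\pm$ are independent Poisson variables with means $(v\pm\kappa)/2$. This law is centered, with variance $v$ and third moment $\kappa$. Write $E_\kappa$ for expectation when the steps have law $\pi_\kappa$.

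Let $G$ be a smooth Lipschitz function of finitely many steps $x=(x_i)$. With $D_i=\partial/\partial x_i$ and $e_i$ the $i$th unit vector,

$$\frac d{d\kappa}E_\kappa G=\frac12E_\kappa\mathcal AG,\qquad\mathcal AG(x)=\sum_i\big[G(x+e_i)-G(x-e_i)-2D_iG(x)\big].\tag{2.6}$$

**PROPOSITION 3.** *Fix a sign $\pm$. For every block $I$ of positive indices and of length $2^j$, there is a smooth function $\Phi_I\in\mathcal M_{2^j}$ of the path over $I$, vanishing at the zero path, with the following properties. For all $|\kappa|<v$, the variable $T_I=\mathcal A\Phi_I$ satisfies*

$$\pm E_\kappa T_I\ge cj,\qquad\operatorname{Var}_\kappa T_I\le C.$$

*Moreover, for all $x$,*

$$R_I:=\sum_i\sup_{|t|\le1}|D_i\Phi_I(x+te_i)-D_i\Phi_I(x)|\le C\sqrt{|I|}.$$

PROOF. Let $\Lambda\ge1$ and $|\gamma|\le1/40$ be constants to be chosen. For $I=\{i\}$, put $\Phi_I=(f_{i-1}+f_i)/2$. If $I$ has left half $I_1$ and right half $I_2$, each of length $\ell$, we use subscripts $1$ and $2$ for the quantities attached to them, and put

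$$\Phi_I=\tfrac12(\Phi_1+\Phi_2)-\gamma\Psi(y),\qquad y=\Phi_2-\Phi_1,\qquad\Psi(y)=\Lambda\sqrt\ell\,\sin\frac y{\Lambda\sqrt\ell}.$$

Then $D_i\Phi_I=w_1D_i\Phi_1+w_2D_i\Phi_2$, where

$$w_1=\tfrac12+\gamma\Psi'(y),\qquad w_2=\tfrac12-\gamma\Psi'(y).$$

These weights are positive and add up to $1$, so $\Phi_I\in\mathcal M_{2\ell}$ by induction. Also $0\le D_iy\le1$ for $i\in I$, and $D_iy=0$ for $i\notin I$.

Put $u_I=\sum_{i\in I}D_i\Phi_I-|I|/2$. The formula for $D_i\Phi_I$ gives

$$u_I=w_1u_1+w_2u_2+\ell(w_2-\tfrac12),\qquad R_I\le w_1R_1+w_2R_2+2|\gamma|\sqrt\ell/\Lambda .$$

By induction, $|u_I|\le|\gamma||I|$ and $R_I\le5|\gamma|\sqrt{|I|}/\Lambda$.

Let $\delta_i^\pm=\pm(y(x\pm e_i)-y(x))$, which lies in $[0,1]$. We have

$$\sum_iD_iy=\ell-u_1+u_2,\qquad\sum_i|\delta_i^\pm-D_iy|\le10|\gamma|\sqrt\ell/\Lambda.\tag{2.7}$$

Hence $\sum_i\delta_i^\pm\ge\ell/2$. By Jensen's inequality, $Q=\ell^{-1}\sum_i((\delta_i^+)^3+(\delta_i^-)^3)$ lies in $[1/16,4]$.

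Expand $\Psi(y+\delta_i^+)-\Psi(y-\delta_i^-)$ to third order, and bound the second-order terms by (2.7). This gives

$$T_I=\tfrac12(T_1+T_2)+\gamma\Psi'(y)(T_1-T_2)+\frac\gamma{6\Lambda^2}\Big[Q\cos\frac y{\Lambda\sqrt\ell}+O\big(|\gamma|+\Lambda^{-1}\big)\Big],\tag{2.8}$$

where the implied constant is absolute.

The variables $T_1$ and $T_2$ are independent and have the same law. By (2.8), the standard deviations satisfy

$$\operatorname{sd}T_I\le(2^{-1/2}+\sqrt2|\gamma|)\operatorname{sd}T_1+O(|\gamma|/\Lambda^2).$$

Therefore $\operatorname{sd}T_I=O(|\gamma|/\Lambda^2)$ for every $I$.

By stationarity $E_\kappa y=0$, and the Efron–Stein inequality gives $E_\kappa y^2\le2\ell v$. So the cosine term in the bracket of (2.8) has mean at least $1/16-4v/\Lambda^2$. Taking expectations in (2.8),

$$\frac{E_\kappa T_I-E_\kappa T_1}\gamma\ge\frac1{6\Lambda^2}\Big[\frac1{16}-\frac{4v}{\Lambda^2}-O\big(|\gamma|+\Lambda^{-1}\big)\Big].$$

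Choose $\Lambda$ large, and $\gamma$ small with the required sign. □

PROOF OF THEOREM 1 [part (iii)]. Multiply both walks by a small constant, so that their third moments $\kappa,\kappa'$ and their variance $v$ satisfy $|\kappa|,|\kappa'|<v$. By part (ii), $\mu\approx\pi_\kappa$ and $\mu'\approx\pi_{\kappa'}$.

Take $I=\{1,\dots,2^j\}$ with $2^j\le n<2^{j+1}$, and choose the sign of $\kappa-\kappa'$ in Proposition 3. By (2.6),

$$E\Phi_I(S)-E\Phi_I(S')\ge c|\kappa-\kappa'|\,j-C.$$

The result follows from (2.1). □

PROOF OF COROLLARY 1. Write $(S_k)_{k\ge n}=S_n+f$, where $f$ is a copy of the walk independent of $S_n$. For fixed $f$, the set $\{x:x+f\in A\}$ is a half-line, the empty set or $\mathbb R$. By the classical Berry–Esseen theorem, replacing $S_n$ by $W(n)$ changes the probability by at most $C/\sqrt n$.

The function $\varphi(f)=P(W(n)+f\in A)$ satisfies

$$\varphi(f)-\varphi(g)\le(2\pi n)^{-1/2}\sup_k(f_k-g_k)^+ .$$

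The two upper bounds now follow from parts (ii) and (i) of Theorem 1, each applied in both directions.

For the lower bound, rescale as in the proof of part (iii), with $\kappa'=0$. Take $I=\{n+1,\dots,n+2^j\}$ with $2^j\le n<2^{j+1}$, and let $G=\tanh(\Phi_I/\sqrt n)$. Taylor's formula and the bound on $R_I$ give

$$\sqrt n\,\mathcal AG=\tanh'(\Phi_I/\sqrt n)\,T_I+O(1).$$

The variance of $T_I$ is bounded. Also $E_\kappa\tanh'(\Phi_I/\sqrt n)\ge c$ uniformly in $\kappa$, because $|\Phi_I|\le\max_{k\le2n}|S_k|$. By (2.6),

$$|E_\kappa G-E_0G|\ge c\,n^{-1/2}\log n\quad\text{for large }n.$$

By Theorem 1(ii), passing from $\pi_\kappa$ and $\pi_0$ to the given law and the normal law changes these expectations by $O(n^{-1/2})$. Finally, $G=-1+\int_{-1}^11_{\{G>u\}}\,du$, and the events $\{G>u\}$ are increasing. □

## 3. Application to the empirical process

We may take $F$ uniform on $[0,1]$. Reflect the sample about $1/2$ and replace $B$ by $-B(1-\cdot)$. This shows that $e_n^+(a)=e_n^-(a)$, so we consider only the sign $-$. Put $b=1-a$ and $H=H_{n,a}$.

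The following mixture relates a Brownian bridge to a random walk.

**LEMMA 4.** *Let $p_s$ be the $N(s,b^2s)$ density. Let $h>0$ be independent of $B$, with density $s\mapsto p_s(n)$, and put*

$$V(s)=ns/h+b\sqrt h\,B(s/h),\qquad0\le s\le h.$$

*Let $\sigma_k$ be the first time at which $V$ reaches $k$. Up to time $\sigma_n$, the process $V$ has the law of $s+bW(s)$ stopped on reaching $n$. The variable $h-\sigma_n$ is independent of this part of the path and has the law of $b^2\chi_1^2$. Given both, $(V-n)/b$ is a Brownian bridge on $[\sigma_n,h]$.*

PROOF. Given $h$, the process $V$ is $s+bW(s)$ conditioned to equal $n$ at time $h$. Apply the strong Markov property at $\sigma_n$. The joint law of the stopped path and $h$ is then the unconditioned law of the stopped path, multiplied by $p_{h-\sigma_n}(0)\,dh$ on $h>\sigma_n$, and the remaining piece is a bridge. The function $s\mapsto p_s(0)$ is the density of $b^2\chi^2_1$. This also shows that $s\mapsto p_s(n)$ is a probability density. □

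The increments of $(\sigma_k)$ are inverse Gaussian, with first three cumulants $1$, $b^2$ and $3b^4$. Hence

$$T_k=(\sigma_k-ak)/b,\qquad0\le k\le n,$$

is a random walk. Its steps satisfy (A) and (L), and have mean $1$, variance $1$ and third central moment $3b$.

Let $\Gamma_k$ be the partial sums of standard exponential variables, whose third central moment is $2$. Thus the two walks have the same third moment exactly when $a=1/3$. Put $\Gamma=\Gamma_{n+1}$. The ratios $\Gamma_k/\Gamma$, $1\le k\le n$, are independent of $\Gamma$ and are distributed as the order statistics of the sample.

We shall use two identities. Put $r=h-b\Gamma-an$. For $x\in[0,1]$, put $k=n\hat F_n(x)$ and $u=H(x)$. Direct computation gives

$$hu-b\Gamma x-ak=ab(\Gamma-n)(\hat F_n(x)-x)+ru,\qquad nu+b\sqrt n\,Z_n(x)=k.$$

Therefore

$$|hu-b\Gamma x-ak|\le\rho_1:=|\Gamma-n|\sup|\hat F_n-F|+|r|,\tag{3.1}$$

$$\big|V(hu)-k-b\sqrt n\,(B(u)-Z_n(x))\big|\le\rho_2:=|\sqrt h-\sqrt n|\sup|B|.\tag{3.2}$$

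Both $\Gamma-n$ and $h-n$ have second moment $O(n)$. The Cauchy–Schwarz and Dvoretzky–Kiefer–Wolfowitz inequalities give $E\rho_1\le C+E|r|$ and $E\rho_2\le C$.

PROOF OF THEOREM 2 (where $a=1/3$). By Theorem 1(ii), we can couple the two walks so that $m=\max_{0\le k\le n}(\Gamma_k-T_k)$ has $Em\le C$. Generate $(B,h)$ from its conditional law given $(T_k)$. Add an independent last exponential step, and let the sample be a random permutation of the ratios $\Gamma_k/\Gamma$.

Since $\Gamma_n-T_n$ is centered, $E|\Gamma_n-T_n|\le2Em$. As

$$r=(h-\sigma_n)+b(T_n-\Gamma_n)-b(\Gamma-\Gamma_n),$$

we have $E|r|\le C$.

Let $j=\lfloor(\rho_1+m)/a\rfloor+1$, and fix $x$. Note that $\Gamma x\le\Gamma_{k+1}$. If $k+j\le n$, then (3.1) gives

$$\sigma_{k+j}=bT_{k+j}+a(k+j)\ge b\Gamma x-m+ak+aj>hu,$$

so that $V(hu)<k+j$. If $k+j>n$, then trivially $V(hu)\le k+j+(\max V-n)$. In both cases (3.2) yields

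$$b\sqrt n\,\big(B(H(x))-Z_n(x)\big)\le j+(\max V-n)+\rho_2 .$$

The right-hand side does not depend on $x$. Its mean is bounded, since $E(\max V-n)\le C$ by Lemma 4. □

PROOF OF THEOREM 2 (where $a\ne1/3$). Take any coupling of the sample with $B$, and put $m=\sqrt n\sup(B\circ H-Z_n)\ge0$. We turn it into a coupling of two random walks with different third moments.

For independent identically distributed summands with a finite third absolute moment, the $L^1$ Wasserstein distance between their sum and the normal law with the same mean and variance is bounded in $n$ [Esseen (1958)]. Apply this to $T_n$ and $\Gamma_n$. We can then choose $(\Gamma,h)$, independent of the sample and $B$, so that $E|r|\le C$.

Let $N$ be a unit Poisson process whose first $n+1$ points are $\Gamma$ times the order statistics, followed by $\Gamma$. Define $V$ from $(B,h)$, and let $W$ be a Brownian motion with $V(s)=s+bW(s)$ for $s\le\sigma_n$.

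Let $\tau_j$ be the first time at which $s-aW(s)=j$, and put $Y_j=j+W(\tau_j)$. Then

$$\tau_j=bj+aY_j,\qquad Y_j=\tau_j+bW(\tau_j).$$

The sequence $(Y_j)$ is a random walk whose steps satisfy (A) and (L), with mean $1$, variance $1$ and third central moment $3a$. For the walk $(N(j))$ these three numbers all equal $1$. Since $3a\neq1$, Theorem 1(iii) gives

$$E\max_{0\le j\le n/2}(Y_j-N(j))\ge c\log n\quad\text{for large }n.\tag{3.3}$$

The event $\tau_{\lfloor n/2\rfloor}>\sigma_n$ has exponentially small probability, and contributes $o(1)$ to (3.3) by the Cauchy–Schwarz inequality. We work on its complement, where $Y_j=V(\tau_j)$ for $j\le n/2$.

Let $\omega$ be the largest oscillation of $V$ over an interval of length $h/n$. The Brownian modulus of continuity gives $E\omega\le C\sqrt{\log n}$. Fix $j\le n/2$. The jumps of $H$ have size $a/n$, so we can choose $x$ with $hu-h/n\le\tau_j\le hu$. By (3.2),

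$$Y_j\le k+m_1,\qquad m_1=m+\rho_2+\omega .$$

By (3.1), $b\Gamma x+ak\le bj+aY_j+h/n+\rho_1$. Hence

$$\Gamma x\le j+m_2,\qquad m_2=(m_1+\rho_1+h/n)/b,$$

and therefore $k\le N(j+m_2)$.

For $\vartheta>0$, put $K=(e^\vartheta-1)/\vartheta$ and

$$\Xi=\max_{0\le j\le n}\ \sup_{t\ge0}\big(N(j+t)-N(j)-Kt\big).$$

The maximal inequality for the martingale $\exp\{\vartheta(N(t)-Kt)\}$ gives $P(\Xi>y)\le(n+1)e^{-\vartheta y}$. So $E\Xi\le(1+\log(n+1))/\vartheta$.

We have shown that $Y_j-N(j)\le m_1+Km_2+\Xi$ for all $j\le n/2$. With (3.3), this gives

$$c\log n\le C_{a,\vartheta}\big(Em+\sqrt{\log n}\big)+\frac{1+\log(n+1)}\vartheta .$$

Taking $\vartheta=2/c$, we conclude that $Em\ge c_a\log n$ for all large $n$. □
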